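# The Price of Small Noise under a State Constraint and the Feedback of Interior Point DDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what small noise costs a nonlinear system that must obey a hard state constraint. We consider continuous-time systems with a constant input matrix, quadratic input cost, white input noise of intensity $\sigma$, and one smooth state constraint of order $r$. The noise-free problem may be nonconvex, but must have a unique minimiser satisfying a second-order sufficient condition. We show that the optimal cost over all causal policies exceeds the noise-free cost by $(C_r\mathcal I+o(1))\sigma^{4r/(2r+1)}$. Here $C_r$ is universal and $\mathcal I$ is an explicit integral of the density of the constraint multiplier. No assumption is made on junction points or strict complementarity. We then consider the affine policy of Interior Point Differential Dynamic Programming, in continuous time and with a time-dependent perturbation selected by an auxiliary problem. It satisfies the constraint with probability $1-\sigma^k$, for any fixed $k$. When $\mathcal I>0$ and $k\ge2$, its excess cost is within a factor $O(\log^{2r/(2r+1)}(1/\sigma))$ of the least possible at this risk.

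## I. Introduction

Differential Dynamic Programming (DDP) [1] returns a feedback policy together with an optimised trajectory. The Interior Point DDP (IPDDP) algorithm of Pavlov, Shames and Manzie [2] retains this feature under inequality constraints. Its theory, including the global analysis of a related filter method [3], concerns convergence to perturbed KKT points and says nothing about the quality of the policy. Experiments in [4] indicate that keeping the barrier parameter positive gives a better controller than driving it to zero. That work offers no guarantee under uncertainty and leaves open the choice of the parameter from the noise level. To judge such a policy, one must first know what the best nonlinear policy can achieve.

Without constraints the answer is classical. Near a regular optimal trajectory, noise of intensity $\sigma$ raises the optimal cost by order $\sigma^2$, and deterministic feedback is optimal to higher order [5], [6]. With state constraints much less is known. For nondegenerate noise, the value function was characterised in [7], and an $O(\sigma)$ convergence rate was obtained in [8] for a class of data. The closest sharp results concern Brownian motion. A correction governed by the Airy function appears in heat kernels outside convex obstacles [9], [10] and for paths conditioned to stay above a curved barrier [11]. These correspond to first-order constraints and special dynamics. Integrated Brownian motion near a wall is studied in polymer physics [12]. We are not aware of a sharp expansion for nonlinear systems with constraints of higher order, such as a vehicle passing an obstacle.

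We prove such an expansion for every order $r$ (Theorem 1). The exponent $4r/(2r+1)$ is smaller than two, so on a boundary arc with a nonzero multiplier density the constraint dominates all other effects of the noise. Only the absolutely continuous part of the multiplier enters the leading term. Touch points, atoms and accumulating junctions need no separate treatment. We then show that the IPDDP backward pass, with a suitable perturbation of total size $O((\sigma^2\log(1/\sigma))^{2r/(2r+1)})$, attains the optimal order up to a logarithm (Theorem 2).

The setting has three restrictions besides the regularity of the minimiser. Time is continuous. The noise enters with the input, with covariance proportional to the inverse input weight. There is one smooth state constraint, which covers disjoint obstacles but not corners or input bounds.

The second restriction permits the logarithmic transformation of [13], [14], which we combine with the usual change of measure in Laplace's method. Our rule for the perturbation is related to volumetric weights in linear programming [15] and to covariance-based constraint tightening [16].

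Section II states the problem and the standard tools. Section III proves the expansion, and Section IV analyses the IPDDP policy. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

Consider, on $[0,T]$, the system

$$dx=(f(x)+Bu)\,dt+\sigma B\,dW,\qquad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $W$ is a standard Brownian motion. The constraint is $c(x)\le0$, with $c$ scalar, and $y=-c(x)$ denotes the slack. The cost is

$$J=\mathbb E\big[\Phi(x)+\tfrac12\|u\|^2\big],\qquad \Phi(x)=\int_0^Tq(x)\,dt+p(x(T)),$$

where $\|\cdot\|$ is the norm of $L^2[0,T]$.

A *policy* is a progressively measurable $u$ with $\mathbb E\|u\|^2<\infty$, on any filtered space on which $W$ is a Brownian motion. It may thus be nonlinear, randomised and history dependent. Let $J^\star_\sigma$ be the infimum of $J$ over the policies for which $y\ge0$ on $[0,T]$ almost surely. We write $J_0(u)$ for the noise-free cost of a deterministic input.

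**Assumption 1.** The functions $f,q,p,c$ are smooth, $f$ is globally Lipschitz, and $c(x_0)<0$. The costs $q,p$ are bounded below and grow at most polynomially. The noise-free problem has a unique minimiser $u^\star\in L^2$, with trajectory $x^\star$ and slack $y^\star$.

The *contact set* is $\{t:y^\star(t)=0\}$. Put $h_1=-c$ and $h_{k+1}=\nabla h_k\,f$, with gradients written as rows.

**Assumption 2.** The constraint has order $r\ge1$. That is, $\nabla h_kB=0$ near the trajectory $x^\star$ for $k<r$, and $g(t):=\nabla h_r(x^\star(t))B$ is nonzero on the contact set.

Write $\gamma=|g|$ and $A(t)=f_x(x^\star(t))$. For a continuous path $W$ starting at zero, define

$$d\xi=A\xi\,dt+B\,dW,\quad \xi(0)=0,\qquad Y=\nabla h_1(x^\star)\xi .$$

When $dW=v\,dt$ we write $\xi^v$ and $Y^v$. Since $\nabla^2h_kB=0$ for $k<r$, differentiation gives $Y^{(k-1)}=\nabla h_k(x^\star)\xi$ for $k\le r$, and

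$$dY^{(r-1)}=\ell(t)\xi\,dt+g(t)\,dW, \tag{2}$$

where $|\ell|\le C(1+|u^\star|)$.

Equation (2) can be solved for $v\in L^2$ so that $Y^v$ equals any given smooth function near the contact set. The construction is that of Lemma 2 below, without noise. The constant function $1$ provides a constraint qualification. Hence [17] there is a finite measure $\nu\ge0$ on the contact set with $J_0'(u^\star)v=\int Y^v d\nu$ for all $v$. The freedom in $Y^v$ also makes $\nu$ unique. Equivalently,

$$u^\star=-B^T\lambda,\qquad \lambda(t)=p_x^T+\int_t^T(A^T\lambda+q_x^T)\,dt'+\int_{[t,T]}c_x^T\,d\nu . \tag{3}$$

In particular, $u^\star$ and $\ell$ are bounded and $g$ is Lipschitz. Let $\nu_a(t)$ be the density of the absolutely continuous part of $\nu$.

Define the matrix measure $d\Pi=(q_{xx}+\lambda\cdot f_{xx})dt+c_{xx}d\nu$, with an added atom $p_{xx}$ at $T$, and put $Q(\xi)=\int\xi^Td\Pi\,\xi$.

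**Assumption 3.** $\|v\|^2+Q(\xi^v)>0$ for every $v\ne0$ such that $Y^v=0$ on the support of $\nu$.

The map $v\mapsto\xi^v$ is compact into the continuous functions. The usual weak-limit argument therefore gives $\kappa>0$ such that

$$\|v\|^2+Q(\xi^v)+\kappa\int(Y^v)^2d\nu\ \ge\ C^{-1}\|v\|^2\quad\text{for all }v. \tag{4}$$

For any policy, let $\Delta=x-x^\star$. Integrating $d(\lambda^T\Delta)$ and using (3) gives

$$\Phi(x)+\tfrac12\|u\|^2=J_0^\star+\int y\,d\nu+R(\Delta)+\tfrac12\|u-u^\star\|^2-\sigma\int u^{\star T}dW. \tag{5}$$

Here $R$ collects the first-order Taylor remainders of $p$, $q$, $\lambda^Tf$ and $c$. Thus $R(\Delta)=\frac12Q(\Delta)+O(\|\Delta\|_\infty^3)$ for bounded $\Delta$.

We use the following standard facts, where $H$ denotes entropy relative to Wiener measure.

**(F1)** [18], [19] If $\tilde W$ is a Brownian motion and $v$ is adapted, the law of $\tilde W+\int v\,dt$ has $H\le\frac12\mathbb E\|v\|^2$. Conversely, under any law of finite entropy, the canonical process has this form, with equality. For $\Psi$ bounded below and possibly infinite, $-\log\mathbb Ee^{-\Psi}=\min_{\mathbb Q}\{\mathbb E_{\mathbb Q}\Psi+H(\mathbb Q)\}$. The minimum is attained at $d\mathbb Q\propto e^{-\Psi}d\mathbb P$.

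**(F2)** [20] Multiplying a Gaussian measure by a log-concave density does not increase the variance of any linear functional.

**(F3)** [21] The $(r-1)$-fold primitive $X$ of a scalar Brownian motion satisfies $\mathbb P(\sup_{[0,L]}|X|\le1)\ge e^{-CL}$ for $L\ge1$.

**(F4)** Let $\hat\Pi$ be a finite symmetric matrix measure for which $\mathcal H(v)=\|v\|^2+\int(\xi^v)^Td\hat\Pi\,\xi^v$ is coercive. Then

$$-dP=(A^TP+PA-PBB^TP)\,dt+d\hat\Pi,\qquad P(T+)=0, \tag{6}$$

has a bounded solution. The gain $\beta=-B^TP$ is optimal for this linear-quadratic problem from every initial time and state. If $d\xi=(A\xi+Bv)dt+\sigma B\,dW$ and $\xi(0)=0$, Itô's formula gives

$$\|v\|^2+\int\xi^Td\hat\Pi\,\xi=\|v-\beta\xi\|^2+\sigma^2\!\int\operatorname{tr}(B^TPB)\,dt-2\sigma\!\int(\beta\xi)^TdW. \tag{7}$$

**Remark 1 (Constants).** The letter $C$ denotes a positive constant independent of $\sigma$, which may change between occurrences. Auxiliary parameters are fixed before $\sigma\to0$.

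## III. The Price of Noise

### A. A model problem

Near a boundary arc, the slack behaves as a chain of $r$ integrators that is pushed against a wall by the multiplier. With $X$ as in (F3), define

$$\mathcal A(L)=\sup_{b\in C[0,L]}\mathbb E\Big[e^{-\int_0^L(X+b)dt};\ X+b\ge0\text{ on }[0,L]\Big].$$

For a weight $\zeta\ge0$, let $\mathcal A_\zeta(L)$ be the same quantity with $\int\zeta\,(X+b)\,dt$ in the exponent. The supremum over all shifts $b$ will absorb everything that is known at the start of a short interval. Part (c) below shows that this freedom does not change the rate.

**Lemma 1.**

(a) The limit $C_r=\lim_{L\to\infty}-L^{-1}\log\mathcal A(L)$ exists and lies in $(0,\infty)$.

(b) For fixed $L$, $\limsup\mathcal A_\zeta(L)\le\mathcal A(L)$ as $\zeta\to1$ in $L^1[0,L]$.

(c) For every $\theta>0$ there is a stationary process $y^\circ\ge\theta$, adapted to the increments of a two-sided Brownian motion $\omega$, such that $dy^{\circ(r-1)}=u^\circ dt+d\omega$. The process and its first $r-1$ derivatives have finite second moments, and $m^\circ=\mathbb Ey^\circ$ and $e^\circ=\frac12\mathbb E(u^\circ)^2$ satisfy $m^\circ+e^\circ\le C_r+2\theta$.

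(d) $C_1=2^{-1/3}|a_1|\approx1.856$, where $a_1$ is the first zero of the Airy function.

*Proof.* (a) After time $L$, the process $X$ is a known polynomial plus an independent copy of itself. Hence $\mathcal A(L+L')\le\mathcal A(L)\mathcal A(L')$, and Fekete's lemma gives the limit. It is positive because $\int_0^1X\,dt$ is a nondegenerate Gaussian variable, so that $\mathcal A(1)<1$. It is finite by (F3) with $b=1$.

(b) On the event $\{\|X\|_\infty\le K\}$, replacing $b$ by $\min(b,K)$ preserves the constraint, does not increase the integral, and makes $X+b\le2K$. Thus

$$\mathcal A_\zeta(L)\le\mathbb P(\|X\|_\infty>K)+e^{2K\|\zeta-1\|_1}\mathcal A(L).$$

Let $\zeta\to1$ and then $K\to\infty$.

(c) Choose $b$ for which the expectation is at least $\mathcal A(L)/e$. Let $\mathbb Q$ be Wiener measure weighted by the integrand and normalised. By (F1), under $\mathbb Q$ the underlying path equals $\omega+\int u\,dt$, where $\omega$ is a Brownian motion. With $\bar b=\mathbb E_{\mathbb Q}(X+b)\ge0$, we have

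$$\int_0^L\bar b\,dt+\tfrac12\mathbb E_{\mathbb Q}\int_0^Lu^2dt\le1-\log\mathcal A(L). \tag{8}$$

Put $\varphi=\mathbb E_{\mathbb Q}[X+b-\bar b\mid\omega]$. The future increments of $\omega$ are independent of the past. So $\varphi$ is adapted to $\omega$, and $d\varphi^{(r-1)}=\tilde u\,dt+d\omega$, where $\tilde u$ is the centred conditional expectation of $u$. Moreover, $\bar b+\varphi\ge0$, and (8) holds with $\tilde u$ in place of $u$. The weight defining $\mathbb Q$ is log-concave, so (F2) gives

$$\mathbb E\,\varphi^{(j)}(t)^2\le L^{2(r-j)-1},\qquad 0\le j<r. \tag{9}$$

We now average over translations. Fix $\theta'>0$, and choose a smooth $\chi$ supported in $(0,L)$ with

$$\int\chi=1,\qquad 0\le\chi\le(1+\theta')/L,\qquad |\chi^{(j)}|\le C_{\theta'}L^{-1-j}\quad(j\le r).$$

Let $\varphi_s,\tilde u_s$ be the same functionals on $[s,s+L]$, applied to the increments of one two-sided Brownian motion $\omega$. Define

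$$y^\circ(t)=\int\chi(t-s)\big(\bar b(t-s)+\varphi_s(t)\big)\,ds\ \ge0 .$$

This process is stationary, and the contribution of $\bar b$ is constant. By Leibniz's rule and the stochastic Fubini theorem, $dy^{\circ(r-1)}=u^\circ dt+d\omega$ with

$$u^\circ(t)=\int\chi(t-s)\tilde u_s(t)\,ds+\sum_{j=1}^r\binom rj\int\chi^{(j)}(t-s)\varphi_s^{(r-j)}(t)\,ds .$$

By (9), the sum has root mean square $O(L^{-1/2})$. Jensen's inequality and (8) then give $m^\circ+e^\circ\le(1+\theta')C_r+o(1)$ as $L\to\infty$. Take $\theta'$ small and $L$ large, and add the constant $\theta$ to $y^\circ$.

(d) The lowest Dirichlet eigenvalue of $-\frac12\partial_y^2+y$ on $(0,\infty)$ is $\Lambda=2^{-1/3}|a_1|$. By the Feynman–Kac formula, the supremum defining $\mathcal A(L)$, restricted to constant $b$, equals $e^{-\Lambda L+O(1)}$. Hence $C_1\le\Lambda$. Applying (F1) to $y^\circ$ on $[0,L]$, conditionally on the past, gives $(m^\circ+e^\circ)L\ge\Lambda L-O(1)$. Hence $C_1\ge\Lambda$. ∎

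### B. Steering the linearised slack

Fix finite unions of closed intervals $U'\subset U\subset(0,T]$ with the following properties. The set $U'$ is a neighbourhood of the contact set in $[0,T]$, $g\ne0$ on $U$, and each component of $U$ meets $U'$ but begins strictly before it.

**Lemma 2.** Let $\tilde W$ be a Brownian motion, and let $\hat Y$ be adapted with $d\hat Y^{(r-1)}=w\,dt+g\,d\tilde W$ on $U$. There is an adapted $v$ such that the path $W=\tilde W+\int v\,dt$ produces $Y=\hat Y$ on $U'$. With $S=\|\tilde W\|_\infty+\|\hat Y\|_{C^{r-1}}$, it satisfies

$$\|W\|_\infty\le CS,\qquad\|v\|\le\|w/\gamma\|_{L^2(U)}+CS .$$

*Proof.* Put $v=0$ outside $U$, and treat the components of $U$ in order. On a component, let $D$ be the Hermite polynomial that joins the initial derivatives of $Y-\hat Y$, of orders below $r$, to zero at the first point of $U'$. Extend $D$ by zero and set

$$v=g^T\gamma^{-2}\big(w+D^{(r)}-\ell\xi\big).$$

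By (2), $Y-\hat Y=D$ on this component. In $\int v\,dt$, substitute $w\,dt=d\hat Y^{(r-1)}-g\,d\tilde W$ and integrate by parts, using that $g$ is Lipschitz. Grönwall's inequality then bounds $W$ and $\xi$ by $CS$. The bound on $v$ follows. ∎

We say that a process $F$ has *scale* $a\in(0,1]$ if $dF^{(r-1)}=w\,dt+dM$, where $M$ is a continuous martingale with $d\langle M\rangle\le C\,dt$, and

$$\mathbb EF^{(j)}(t)^2\le Ca^{2(r-j)-1}\quad(j<r),\qquad \mathbb Ew(t)^2\le C/a .$$

Applying Doob's inequality on intervals of length $a$ and summing over them gives

$$\mathbb E\|F\|_\infty^2\le Ca^{2r-2},\qquad\mathbb E\|F\|_{C^{r-1}}^2\le C. \tag{10}$$

Every such martingale $M$ admits a process of scale $a$, namely its *filter*

$$F(t)=\int_0^t\chi_0\Big(\frac{t-s}a\Big)\frac{(t-s)^{r-1}}{(r-1)!}\,dM(s). \tag{11}$$

Here $\chi_0$ is smooth, equals one near zero and vanishes on $[1,\infty)$. The moment bounds follow from the Itô isometry.

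### C. Properties of the optimal cost

**Theorem 1.** Under Assumptions 1–3, as $\sigma\to0$,

$$J_\sigma^\star=J_0^\star+\big(C_r\mathcal I+o(1)\big)\,\sigma^{4r/(2r+1)},\qquad\mathcal I=\int_0^T\big(\gamma(t)\nu_a(t)\big)^{2/(2r+1)}dt .$$

Moreover, there is a constant $C_0$ such that, for small $\sigma$, every policy that violates the constraint with probability $\eta$ has $J\ge J_\sigma^\star-C_0\eta-\sigma^2$.

*Proof.* The state is a continuous function of the path $\sigma W+\int u\,dt$. By (F1),

$$J_\sigma^\star=-\sigma^2\log\mathbb E\big[e^{-\Phi(x)/\sigma^2};\,y\ge0\big],$$

where $x$ solves (1) with $u=0$. The Cameron–Martin formula and (5) turn this into

$$J^\star_\sigma=J_0^\star-\sigma^2\log Z,\qquad Z=\mathbb E[e^{-\Psi};\,y\ge0],\qquad\Psi=\sigma^{-2}\Big(\int y\,d\nu+R(\Delta)\Big),$$

where $x$ now solves (1) with $u=u^\star$. Put $\tau=\sigma^{2/(2r+1)}$, so that $\sigma^2=\tau^{2r+1}$. We must show that $-\tau\log Z\to C_r\mathcal I$. Whenever $\sigma\|W\|_\infty\le1$, Taylor's theorem gives the pathwise expansions

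$$\Delta=\sigma\xi+O(\sigma^2\|W\|_\infty^2),\qquad y=y^\star+\sigma Y+O(\sigma^2\|W\|_\infty^2). \tag{12}$$

*Step 1: upper bound on the cost.* Fix $\theta>0$, a finite smooth partition of unity $\{\chi_i\}$ on $[0,T]$, and numbers $a_i>0$. Let $\tilde W$ be a Brownian motion. Take a two-sided scalar Brownian motion $\omega$ with $\gamma\,d\omega=g\,d\tilde W$ on $U$. Set

$$y_i(t)=(a_i\tau)^{r-1/2}\,y^\circ\big(t/(a_i\tau)\big),$$

where $y^\circ$ is the process of Lemma 1(c), driven by the corresponding rescaling of $\omega$. Then $dy_i^{(r-1)}=u_i\,dt+d\omega$ and $\frac12\mathbb Eu_i^2=e^\circ/(a_i\tau)$.

Let $\tilde\gamma$ be a mollification of $\gamma$ of width $\tau$. It satisfies $|\gamma-\tilde\gamma|\le C\tau$ and $|\tilde\gamma^{(j)}|\le C\tau^{1-j}$ for $j\ge1$. Let $F$ be the filter (11) of $\int(\gamma-\tilde\gamma)d\omega$ with $a=\tau$, and define

$$\hat Y=\tilde\gamma\sum_i\chi_iy_i+F .$$

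Both $\hat Y$ and $F/\tau$ have scale $\tau$, and $d\hat Y^{(r-1)}=w\,dt+\gamma\,d\omega$. By Leibniz's rule, $w$ differs from $\tilde\gamma\sum_i\chi_iu_i$ by $O(\tau^{1/2})$ in root mean square. Lemma 2, (10) and Jensen's inequality give a path $W=\tilde W+\int v\,dt$ with $Y=\hat Y$ on $U'$ and

$$\mathbb E\|W\|_\infty^2\le C,\qquad\tfrac12\mathbb E\|v\|^2\le\frac{e^\circ}\tau\sum_i\int\frac{\chi_i}{a_i}\,dt+o(1/\tau).$$

Let $E=\{y\ge0,\ \sigma\|W\|_\infty\le1\}$, and let $\mathbb Q$ be the law of this path. On $U'$ we have $\sigma\hat Y\ge C^{-1}\tau^{2r}-\sigma\|F\|_\infty$. Both $\sigma\|F\|_\infty$ and the remainder in (12) are $o(\tau^{2r})$ in probability. Outside $U'$, the slack $y^\star$ is bounded away from zero. Hence $\mathbb Q(E)\to1$.

On $E$ we have $\Psi\le\sigma^{-1}\int\hat Yd\nu+C\|W\|_\infty^2$. Conditioning gives $H(\mathbb Q(\cdot\mid E))\le(H(\mathbb Q)+\log2)/\mathbb Q(E)$. Applying (F1) to the conditioned law, we obtain

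$$\limsup_{\sigma\to0}(-\tau\log Z)\le\sum_i\Big(m^\circ a_i^{r-1/2}\int\chi_i\gamma\,d\nu+\frac{e^\circ}{a_i}\int\chi_i\,dt\Big).$$

By refining the partition, the right-hand side can be replaced by

$$m^\circ\int a^{r-1/2}\gamma\,d\nu+e^\circ\int a^{-1}dt$$

for any positive continuous function $a$. By Lusin's theorem for the measure $\nu+dt$, we may use any Borel function with values in $[1/K,K]$. Take $a=1/K$ on a Lebesgue null set carrying the singular part of $\nu$. Elsewhere take $(\gamma\nu_a)^{-2/(2r+1)}$, truncated to $[1/K,K]$. As $K\to\infty$, the bound tends to $(m^\circ+e^\circ)\mathcal I$. Letting $\theta\to0$ proves $\limsup(-\tau\log Z)\le C_r\mathcal I$.

*Step 2: localisation.* Fix $\rho\in(0,1)$. The minimiser $u^\star$ is unique, and the cost has weakly compact sublevel sets. So feasible inputs with $\|\int(u-u^\star)dt\|_\infty\ge\rho$ cost at least $J_0^\star$ plus a positive constant. By Schilder's theorem and Varadhan's upper bound [22], the paths with $\sigma\|W\|_\infty\ge\rho$ contribute at most $e^{-1/(C\sigma^2)}$ to $Z$. This is negligible on the scale $e^{-1/\tau}$.

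Fix $\theta\in(0,1)$. On the remaining feasible paths, $0\le y\le C\rho$ on the support of $\nu$. For small $\rho$, this implies $\theta y\ge\frac\kappa2y^2$ there. By (12),

$$\Psi\ge\frac{1-\theta}{\sigma^2}\int y\,d\nu+\frac12\Big(Q(\xi)+\kappa\int Y^2d\nu\Big)-C\sigma\|W\|_\infty^3, \tag{13}$$

with $C$ independent of $\rho$.

By (4), fact (F4) applies to the quadratic form in parentheses. Use (7) with $v=0$ and unit noise. It shows that the exponential of minus the middle term of (13) is a constant times a Girsanov density. Under the resulting measure $\tilde{\mathbb P}$, the process $\tilde W=W-\int\beta\xi\,dt$ is a Brownian motion. The gain $\beta$ is bounded independently of $\sigma$, so $\|W\|_\infty+\|\xi\|_\infty\le C\|\tilde W\|_\infty$.

Fix $K,L>0$ and consider the consecutive intervals $I_k=[t_k,t_k+L\tau]$ contained in $[0,T]$. Let $G$ be the event that $\|\tilde W\|_\infty\le K\tau^{-1/2}$ and that $\tilde W$ oscillates by at most $\tau^{-1/4}$ on every $I_k$. For small $\tau$ we have $\tilde{\mathbb P}(G^c)\le e^{-K^2/(C\tau)}$, with $C$ independent of $K$ and $L$.

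The cubic term in (13) is at most $C\rho\|\tilde W\|_\infty^2$. For small $\rho$, the Cauchy–Schwarz inequality therefore bounds the contribution of $G^c$ by $Ce^{-K^2/(C\tau)}$. On $G$ the cubic term is $O(\tau^{r-1})$, hence bounded. It remains to estimate

$$Z'=\tilde{\mathbb E}\Big[\exp\Big(-\frac{1-\theta}{\sigma^2}\int y\,\nu_a\,dt\Big);\ y\ge0,\ G\Big].$$

The singular part of $\nu$ has been dropped, which is allowed because $y\ge0$.

*Step 3: lower bound on the cost.* On $G$, the process $\xi$ is $O(\tau^{-1/2})$, and it oscillates by $O(\tau^{-1/4})$ on each $I_k$. The nonlinear part of the slack is

$$y-y^\star-\sigma Y=\big[h_1(x^\star+\Delta)-h_1(x^\star)-\nabla h_1\Delta\big]+\nabla h_1(\Delta-\sigma\xi).$$

The bracket oscillates by $O(\sigma^2\tau^{-3/4})$ on $I_k$. The last term has Lipschitz constant $O(\sigma^2/\tau)$. Both oscillations are therefore $o(\tau^{2r})$.

For the linear part, (2) becomes $dY^{(r-1)}=(\ell+g\beta)\xi\,dt+g\,d\tilde W$. On $I_k$, freeze $\xi$ and $g$ at $t_k$. Integration by parts shows that this changes $Y^{(r-1)}$ by $O(\tau^{3/4})$. It thus changes $\sigma Y$ by $O(\sigma\tau^{r-1/4})=o(\tau^{2r})$.

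Consequently, on $G$ and uniformly in $k$,

$$0\le b_k(t)+\sigma\gamma(t_k)X_k(t)-y(t)\le o(\tau^{2r}),\qquad t\in I_k .$$

Here $b_k$ is a continuous function known at time $t_k$, to which we have added a deterministic bound on the error. The process $X_k$ is a copy of $X$ started at $t_k$. It is determined by the increments of $\tilde W$ on $I_k$, and is independent of the past.

Replace $y$ by $b_k+\sigma\gamma(t_k)X_k$ on each $I_k$, discard the event $G$, and condition successively on the past. This gives $Z'\le e^{o(1/\tau)}\prod_k\mathcal A_k$, where

$$\mathcal A_k=\sup_b\mathbb E\Big[\exp\Big(-\frac{1-\theta}{\sigma^2}\int_{I_k}\big(b+\sigma\gamma(t_k)X_k\big)\nu_a\,dt\Big);\ b+\sigma\gamma(t_k)X_k\ge0\Big]\le1 .$$

Let $t\in(0,T)$ be a Lebesgue point of $\nu_a$ in the contact set with $\nu_a(t)>0$, and let $I_{k(t)}$ contain $t$. Put

$$\varpi(t)=\big((1-\theta)\gamma(t)\nu_a(t)\big)^{2/(2r+1)} .$$

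Rescaling time by $\tau/\varpi(t)$ gives $\mathcal A_{k(t)}=\mathcal A_\zeta(L\varpi(t))$, where $\zeta\to1$ in $L^1$ as $\tau\to0$. Lemma 1(b) and Fatou's lemma yield

$$\liminf_{\sigma\to0}\Big(-\tau\sum_k\log\mathcal A_k\Big)\ge\int_{\{\nu_a>0\}}-\frac1L\log\mathcal A(L\varpi(t))\,dt .$$

Let $L\to\infty$, using Lemma 1(a) and Fatou's lemma again. Then let $K\to\infty$ and $\theta\to0$. This proves $\liminf(-\tau\log Z)\ge C_r\mathcal I$, and hence the expansion.

*Step 4: policies that may violate the constraint.* Put $C_0=J_0^\star+1-\inf\Phi$. Apply (F1) to $\Phi$ plus $C_0$ times the indicator of a violation. We obtain

$$J+C_0\eta\ge-\sigma^2\log\big(e^{-J_\sigma^\star/\sigma^2}+e^{-(J_0^\star+1)/\sigma^2}\big).$$

For small $\sigma$ we have $J^\star_\sigma\le J_0^\star+1$, so the right-hand side is at least $J_\sigma^\star-\sigma^2$. ∎

## IV. Interior Point DDP Feedback

### A. The policy

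Impose the constraint at the times $t_j=jT/N$, $j=1,\dots,N$, with perturbations $\mu_j\ge0$. A *perturbed KKT point* consists of a noise-free trajectory $(\bar x,\bar u)$ and multipliers $s_j\ge0$ such that

$$\bar y_j:=-c(\bar x(t_j))>0,\qquad s_j\bar y_j=\mu_j,$$

and (3) holds with $\nu$ replaced by the measure $s$ having atoms $s_j$ at $t_j$. Throughout this section, bars denote quantities evaluated at this point.

*1) Backward pass.* Eliminating the multiplier step as in [2] adds the curvature $(s_j/\bar y_j)c_x^Tc_x$ at time $t_j$. The continuous-time form of the backward pass is therefore (6), with $A=\bar A$ and

$$d\hat\Pi=d\bar\Pi+\bar y^{-1}c_x^Tc_x\,ds .$$

Its quadratic form is

$$\mathcal H(v)=\|v\|^2+\bar Q(\bar\xi^v)+\sum_j\frac{s_j}{\bar y_j}\bar Y^v(t_j)^2 .$$

*2) Forward pass.* At a perturbed KKT point the feedforward correction vanishes. The policy is

$$u(t)=\bar u(t)+\beta(t)\big(x(t)-\bar x(t)\big),\qquad\beta=-B^TP. \tag{14}$$

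To bound the cost of rare excursions, we set $u=0$ from the first time that $|x-\bar x|=2\varepsilon$, where $\varepsilon$ is defined next.

*3) Choice of the perturbation.* For a constant $K$ to be fixed later, put

$$\varepsilon=K\sigma\sqrt{\log(1/\sigma)},\qquad\tau=\varepsilon^{2/(2r+1)},\qquad\delta=\tau^{2r},\qquad N=\lceil\delta^{-4}\rceil .$$

This redefines $\tau$, and now $\varepsilon^2=\tau\delta$. Let $\Gamma$ be the covariance matrix of $(X(t_j))_j$, and let

$$\mathcal D(\Sigma)=\tfrac12\big(\operatorname{tr}(\Gamma^{-1}\Sigma)-\log\det(\Gamma^{-1}\Sigma)-N\big)\ge0$$

be the relative entropy between the corresponding centred Gaussian laws. Write $y_j(u)$ for the noise-free slack at $t_j$, and consider

$$\min_{u,\ \Sigma\succ0}\ J_0(u)+\varepsilon^2\mathcal D(\Sigma)\quad\text{s.t.}\quad y_j(u)\ge\varepsilon\sqrt{\Sigma_{jj}},\quad y_j(u)\ge\delta . \tag{15}$$

### B. Properties of the policy

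**Lemma 3.** Under Assumptions 1–3 and for small $\sigma$, problem (15) has a minimiser. It defines a perturbed KKT point with $s$ supported in $U'$, with $\bar u$ uniformly bounded, and with

$$J_0(\bar u)\le J_0^\star+C\delta,\qquad\bar y_j\ge\delta,\qquad\sum_js_j\le C,\qquad\sum_j\mu_j\le C\delta .$$

For all $v$ and $j$,

$$\|v\|^2+\sum_i\frac{s_i}{\bar y_i}\bar Y^v(t_i)^2\le C\mathcal H(v),\qquad|\bar Y^v(t_j)|\le C\frac{\bar y_j}{\varepsilon}\mathcal H(v)^{1/2}. \tag{16}$$

The constants do not depend on $K$.

*Proof.* We first find a feasible pair. Let $\Sigma'$ be the covariance at the times $t_j$ of the filter (11) of a standard Brownian motion, with $a=\tau$. By (F1) and the definition of scale,

$$\mathcal D(\Sigma')\le C/\tau,\qquad\Sigma'_{jj}\le C\tau^{2r-1}.$$

In particular, $\varepsilon\sqrt{\Sigma'_{jj}}\le C\delta$. Choose $v^\circ$ with $Y^{v^\circ}=1$ on $U'$. For a large constant $C'$, the pair $(u^\star+C'\delta v^\circ,\Sigma')$ is feasible and has objective at most $J_0^\star+C\delta$.

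A minimiser $(\bar u,\Sigma)$ now exists by weak compactness, and $J_0(\bar u)\le J_0^\star+C\delta$. As $\sigma\to0$, every weak limit of $\bar u$ is feasible and optimal for the noise-free problem, so it equals $u^\star$. The norms also converge. Thus $\bar u\to u^\star$ in $L^2$ and $\bar x\to x^\star$ uniformly. In particular, $\bar Y^{v^\circ}\ge\frac12$ on $U'$.

Let $s'_j,s''_j\ge0$ be the Fritz John multipliers of the two families of constraints. Suppose the multiplier of the objective were zero. Stationarity in $\Sigma$ would give $s'=0$. The measure $s''$ is supported where $\bar y_j=\delta$, hence in $U'$, so testing with $v^\circ$ would give $s''=0$. This is impossible, and we normalise the multiplier of the objective to one.

With $s=s'+s''$, stationarity and complementarity give

$$J_0'(\bar u)v=\sum_js_j\bar Y^v(t_j),\qquad\Sigma^{-1}=\Gamma^{-1}+\pi,\qquad\pi=\operatorname{diag}(s_j'/\bar y_j). \tag{17}$$

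So we have a perturbed KKT point with $\mu_j=s_j\bar y_j$. Since $\Sigma\preceq\Gamma$, we have $\bar y_j\le C\varepsilon$ whenever $s_j>0$. Hence $s$ is supported in $U'$, and testing (17) with $v^\circ$ bounds $\sum_js_j$. Equation (3) then bounds $\bar u$.

By (17), $\Sigma$ minimises the convex function $2\mathcal D(\cdot)+\operatorname{tr}(\pi\,\cdot)$. Comparing with $\Sigma'$ and using $\operatorname{tr}\pi\le C/\delta$ gives $\operatorname{tr}(\pi\Sigma)\le C/\tau$. Therefore

$$\sum_j\mu_j=\varepsilon^2\operatorname{tr}(\pi\Sigma)+\delta\sum_js_j''\le C\delta .$$

Every weak-star limit of $s$ is a multiplier for $u^\star$, so $s\to\nu$ by uniqueness. The trajectories $\xi^v$ with $\|v\|\le1$ are bounded and equicontinuous. Hence (4) persists at the perturbed point, with the same $\kappa$ and a larger $C$. On the support of $s$ we have $1/\bar y_j\ge2\kappa$ for small $\sigma$. This proves the first inequality in (16).

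Finally, let $z=(\bar Y^v(t_i))_i$. The function $\bar Y^v$ has zero initial derivatives of orders below $r$, so it lies in the Cameron–Martin space of $X$. By (2),

$$z^T\Gamma^{-1}z\le\|(\bar Y^v)^{(r)}\|^2\le C\|v\|^2 .$$

Thus $z_j^2\le\Sigma_{jj}\,z^T\Sigma^{-1}z\le C(\bar y_j/\varepsilon)^2\mathcal H(v)$. ∎

The second inequality in (16) is the purpose of the perturbation. It says that a variation of the input with $\mathcal H(v)^{1/2}$ a small multiple of $\varepsilon$ changes each slack, to first order, by only a fraction of itself.

**Theorem 2.** Let Assumptions 1–3 hold and fix $k>0$. For sufficiently large $K$ and all small $\sigma$, the backward pass is well defined at the point of Lemma 3. Policy (14), with the stated switch-off and applied to the nonlinear system (1), satisfies the constraint on all of $[0,T]$ with probability at least $1-\sigma^k$. Its cost obeys

$$J\le J_0^\star+C\big(\sigma^2\log(1/\sigma)\big)^{2r/(2r+1)} .$$

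If $\mathcal I>0$ and $k\ge2$, then $J-J_0^\star$ is within a factor $C\log^{2r/(2r+1)}(1/\sigma)$ of the least excess cost among all policies with violation probability at most $\sigma^k$.

*Proof.* By (16) and (F4), the backward pass is well defined.

*Step 1: the linear closed loop.* Let $d\zeta=(\bar A+B\beta)\zeta\,dt+\sigma B\,dW$ with $\zeta(0)=0$. By (7) without noise, the bijection $v\mapsto v-\beta\bar\xi^v$ carries the norm $\mathcal H^{1/2}$ to the $L^2$ norm. Every bounded linear functional $\Lambda$ of the path therefore satisfies

$$\operatorname{Var}\Lambda(\zeta)=\sigma^2\sup_{v\ne0}\Lambda(\bar\xi^v)^2/\mathcal H(v).$$

By (16), the Gaussian variable $\nabla h_1\zeta(t_j)$ has variance at most $C\sigma^2\bar y_j^2/\varepsilon^2$. Likewise, $\mathbb E|\zeta(t)-\zeta(t')|^2\le C\sigma^2|t-t'|$, which gives $\mathbb E\|\zeta\|_\infty^2\le C\sigma^2$.

Let $G$ be the event that, for all $j,t,t'$,

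$$|\nabla h_1\zeta(t_j)|\le\bar y_j/4,\qquad|\zeta(t)|\le\varepsilon,\qquad|\zeta(t)-\zeta(t')|\le\varepsilon|t-t'|^{1/4}.$$

We have $N\le\sigma^{-8}$ for small $\sigma$. A union bound and Gaussian concentration for the Hölder norm give $\mathbb P(G^c)\le C\sigma^{K^2/C-8}$.

*Step 2: the nonlinear remainder.* Start the noise-free linear closed loop from a state $d$ at any time. Write its trajectory as $e_d+\bar\xi^{v_d}$, where $e_d$ is the open-loop response and $v_d$ is the feedback input. Optimality of $v_d$, the first inequality in (16) and $\sum_js_j/\bar y_j\le C/\delta$ give

$$\mathcal H(v_d)=-\int e_d^T\,d\hat\Pi\,\bar\xi^{v_d}\le C|d|\,\delta^{-1/2}\,\mathcal H(v_d)^{1/2}. \tag{18}$$

The optimal cost from $d$ equals the cost of zero input minus $\mathcal H(v_d)$. So (18) also gives $|P|\le C/\delta$.

Until the switch-off, $e=x-\bar x-\zeta$ solves $\dot e=(\bar A+B\beta)e+\mathsf n$, where the Taylor remainder satisfies $|\mathsf n|\le C\varepsilon^2$. Extend this equation to $[0,T]$ by setting $\mathsf n=0$ afterwards. Superposition and (18) give $e=e_0+\bar\xi^v$, where $v=\beta e$ and

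$$\|e_0\|_\infty\le C\varepsilon^2,\qquad\mathcal H(v)^{1/2}\le C\varepsilon^2\delta^{-1/2}=C\varepsilon\sqrt\tau .$$

Thus $\|e\|_\infty=o(\varepsilon)$, and on $G$ the switch-off never occurs. By (16), on $G$,

$$|y(t_j)-\bar y_j|\le\bar y_j/4+C\sqrt\tau\,\bar y_j+C\varepsilon^2\le\bar y_j/2 . \tag{19}$$

Over an interval of length $T/N$, each of $\bar x$, $\zeta$ and $e$ changes by $o(\delta)$. Since $y(t_j)\ge\delta/2$, the slack is positive on all of $[0,T]$. The probability claim follows for large $K$.

*Step 3: the cost.* Identity (5) holds at the perturbed point, with $J_0(\bar u)$ and $\int(y-\bar y)\,ds$ in place of $J_0^\star$ and $\int y\,d\nu$. By (19), this integral is at most $\frac12\sum_j\mu_j$ on $G$. Also, $\bar R$ and $\|v\|^2$ are $O(\varepsilon^2)$. Hence, on $G$,

$$\Phi(x)+\tfrac12\|u\|^2\le J_0^\star+C\delta+\|\beta\zeta\|^2-\sigma\int\bar u^TdW. \tag{20}$$

By (7), the gain $\beta$ minimises the expectation of the left-hand side of (7) over all adapted inputs. Construct a competitor by Lemma 2, which applies along $\bar x$ with uniform constants. Take as target the filter of $\int\bar g\,dW$ with $a=\tau$, and multiply the resulting input by $\sigma$. The expected cost of this competitor is at most

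$$C\sigma^2\big(\tau^{-1}+\delta^{-1}\tau^{2r-1}\big)\le C\delta .$$

Since $\int\zeta^Td\hat\Pi\,\zeta\ge-C\|\zeta\|_\infty^2$, we obtain $\mathbb E\|\beta\zeta\|^2\le C\delta$.

It remains to account for $G^c$. The input is always bounded by $C\sigma^{-2}$. After the switch-off, the uncontrolled state has bounded moments. So the second moment of the realised cost is at most $C\sigma^{-8}$. For large $K$, the Cauchy–Schwarz inequality makes the contribution of $G^c$ at most $\sigma^2$. The stochastic integral in (20) has mean zero, so its expectation on $G$ is controlled in the same way. Thus $J\le J_0^\star+C\delta$.

The last assertion follows from Theorem 1, since $\sigma^2=o(\sigma^{4r/(2r+1)})$. ∎

## V. Examples

### A. Integrator against a wall

Let $dx=u\,dt+\sigma\,dW$ with the constraint $x\ge0$, and take $p=0$. Let $q$ be smooth and bounded below, with $q(x)\ge x$ and equality for $x\ge-1$. Suppose that $x_0>0$ and $t_0=\sqrt{2x_0}<T$.

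The noise-free solution is $x^\star(t)=\frac12(t_0-t)_+^2$, and $\nu$ is Lebesgue measure on $[t_0,T]$. Theorem 1 gives

$$J^\star_\sigma-J^\star_0\sim2^{-1/3}|a_1|\,(T-t_0)\,\sigma^{4/3}.$$

Now consider an affine policy whose gain is bounded independently of $\sigma$. The state is Gaussian, with standard deviation at least $\sigma/C$ on $[t_0,T]$. A violation probability below $0.15$ forces its mean to be at least as large. By (5), the excess cost is then at least $\sigma/C$.

Constraint tightening with a fixed gain therefore has the wrong exponent. The IPDDP policy, whose gain grows as the perturbation decreases, achieves $O(\sigma^{4/3}\log^{2/3}(1/\sigma))$.

### B. Unicycle among obstacles

Consider the unicycle of [2] in continuous time, with speed $V$, a noisy turning rate and no input bounds. Let the obstacles be disjoint discs. Choose $c$ to be a smooth function of position that equals minus the signed distance near each boundary.

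The constraint has order two. At a contact time before $T$, the heading is tangent to the obstacle, so $\gamma=V$. Suppose that Assumptions 1 and 3 hold and that the final position is not in contact. Then

$$J^\star_\sigma-J^\star_0=\Big(C_2V^{2/5}\int_0^T\nu_a^{2/5}dt+o(1)\Big)\sigma^{8/5}.$$

Isolated touches and the multiplier atoms at the ends of boundary arcs do not contribute to this term. Theorem 2 gives an IPDDP policy with excess cost $O(\sigma^{8/5}\log^{4/5}(1/\sigma))$.

## VI. Conclusions

For nonlinear systems with small input noise and one regular state constraint of order $r$, we obtained the coefficient of $\sigma^{4r/(2r+1)}$ in the optimal cost over all causal policies. The coefficient is determined by the noise-free trajectory, its multiplier and one universal constant. When it is positive, a single IPDDP backward pass at a suitably perturbed KKT point gives an affine policy that is safe with high probability and has the optimal excess cost up to a logarithmic factor.

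We have not bounded the effort of solving (15), determined the best logarithmic factor for affine policies, or evaluated $C_r$ for $r\ge2$. Simultaneously active constraints and noise outside the input channel are further directions for research.
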